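\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\newcommand{\seq}[1]{\{#1\}_n}
\newcommand{\GLT}{\sim_{GLT}}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bn}{\bm n}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}

\title{Permuted Matrix Sequences and their GLT Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
It is known that a diagonal matrix sequence with a spectral symbol can be reordered into a Generalized Locally Toeplitz (GLT) sequence with that symbol. We treat sequences that need not be diagonal. For an arbitrary sequence and an arbitrary measurable scalar symbol, with any number of levels, we give a necessary and sufficient condition for such a reordering to exist. After a normalization that makes sequence and symbol bounded, every expression formed by linear combinations, transposes, adjoints, ordinary products and Hadamard products must have the singular value distribution predicted by the symbol. If the sequence is bounded and the symbol is a trigonometric polynomial with constant coefficients, two expressions are enough. We also determine all the scalar symbols that a scalar GLT sequence can acquire by reordering.
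\end{abstract}

\section{Introduction}

In this paper a \textit{matrix sequence} $\seq{A_n}$ consists of complex matrices of size $N=n_1\cdots n_d$, where $d\ge1$ is the number of levels and all the components of $\bn=\bn(n)=(n_1,\dots,n_d)$ diverge with $n$. The basic case is $d=1$ and $N=n$.

Let $k$ be a measurable function on a set $D$ with finite positive Lebesgue measure $\mu(D)$. It is a \textit{spectral symbol} of the sequence, written $\seq{A_n}\sim_\lambda k$, when
\[
\lim_{n\to\infty}\frac1N\sum_{i=1}^N F(\lambda_i(A_n))=\frac1{\mu(D)}\int_D F(k)\,d\mu\qquad\forall F\in C_c(\C).
\]
The same formula with the singular values of $A_n$ and with $|k|$ defines a \textit{singular value symbol}, written $\seq{A_n}\sim_\sigma k$. A sequence with $\seq{A_n}\sim_\sigma0$ is \textit{zero-distributed}.

For discretized differential equations, these symbols are usually found through the theory of Generalized Locally Toeplitz (GLT) sequences \cite{Tilli,Serra,GS}. A GLT sequence carries one distinguished symbol
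\[
\seq{A_n}\GLT k(x,\theta),\qquad (x,\theta)\in\Omega:=[0,1]^d\times[-\pi,\pi]^d,
\]
which is compatible with sums and products. Roughly speaking, near the row $\bn x$ the matrix $A_n$ resembles the Toeplitz matrix generated by $k(x,\cdot)$. Unlike the spectrum, this property depends on how the unknowns are numbered. One can thus ask for which $\seq{A_n}$ and $k$ there exist permutation matrices $P_n$ with
\begin{equation}\label{goal}
\seq{P_nA_nP_n^T}\GLT k.
\end{equation}

Barbarino answered this question for diagonal sequences with one level, in \cite{Diag} for real entries and in \cite{Meas} for complex ones.

\begin{theorem*}[\cite{Diag,Meas}]
If the matrices $D_n$ are diagonal and $\seq{D_n}\sim_\lambda f$ with $f:[0,1]\to\C$, then $\seq{P_nD_nP_n^T}\GLT f(x)$ for suitable permutation matrices $P_n$.
\end{theorem*}

The result is used in \cite{Unif} to approximate eigenvalues uniformly by samples of the symbol. Later work on the structure of GLT sequences \cite{Normal} allows unitary changes of basis, which reduce normal matrices to diagonal ones but do not retain entries or sparsity. We know of no earlier criterion for \eqref{goal} that applies to general matrices.

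The spectral symbol alone cannot provide one, since permutations also respect the transpose and the Hadamard product $[A\circ B]_{ij}=A_{ij}B_{ij}$. We call \textit{mixed polynomial} any expression $q$ obtained from some variables and the identity $I$ by linear combinations, products, Hadamard products, adjoints and transposes. It satisfies $q(PAP^T)=Pq(A)P^T$ for each permutation matrix $P$. To evaluate $q$ on bounded symbols, extended periodically in $\theta$, we use the pointwise product, the constant $1$ for $I$, and
\[
k^*=\overline k,\qquad k^T(x,\theta)=k(x,-\theta),
\]
\[
(k\circ h)(x,\theta)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}k(x,\theta-\eta)h(x,\eta)\,d\eta.
\]
Unbounded sequences and symbols are first normalized by
\[
\beta(A)=A(I+A^*A)^{-1/2},\qquad \beta(k)=k(1+|k|^2)^{-1/2}.
\]
Our main result, proved in Section 4, is the following.

\begin{theorem*}
Let $\seq{A_n}$ be any matrix sequence and let $k:\Omega\to\C$ be measurable. There exist permutation matrices $P_n$ with $\seq{P_nA_nP_n^T}\GLT k$ if and only if
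\[
\seq{q(\beta(A_n))}\sim_\sigma q(\beta(k))\qquad\text{for every mixed polynomial }q.
\]
If $k$ and the spectral norms $\|A_n\|$ are bounded, then $\beta$ can be omitted.
\end{theorem*}

We also give equivalent conditions on eigenvalues and on traces, and we reorder finitely many sequences with the same permutations. For diagonal matrices and $k=f(x)$, all the conditions follow from $\seq{D_n}\sim_\lambda f$, so the theorem of \cite{Diag,Meas} is a special case. In general the criterion has infinitely many conditions, but for the symbols of banded Toeplitz matrices it reduces to two.

\begin{theorem*}
For each trigonometric polynomial $f(\theta)$ there are mixed polynomials $q_0,q_1$ with the following property. A sequence $\seq{A_n}$ with bounded norms can be permuted into a GLT sequence with symbol $f(\theta)$ if and only if
\[
\seq{q_0(A_n)}\sim_\sigma0,\qquad \seq{q_1(A_n)}\sim_\sigma q_1(f).
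\]
\end{theorem*}

The diagonal theorem also says that a symbol $f(x)$ can be changed into any of its rearrangements. In the variable $\theta$ there is much less freedom. Given measurable periodic functions $f$ and $g$ of $d$ and $d'$ variables, we write $f\simeq g$ if
\[
f(\theta)=h(M\theta),\qquad g(\theta')=h(M'\theta')\qquad\text{a.e.}
\]
for a measurable $2\pi$-periodic function $h$ of $r\ge0$ variables and integer matrices $M\in\Z^{r\times d}$, $M'\in\Z^{r\times d'}$ of rank $r$. For $r=0$ this means that $f$ and $g$ are the same constant.

\begin{theorem*}
A $d$-level GLT sequence with scalar symbol $k$ can be permuted into a $d'$-level GLT sequence of the same sizes with scalar symbol $k'$ if and only if there is a probability measure $\nu$ on $[0,1]^d\times[0,1]^{d'}$, with Lebesgue marginals, such that
\[
k(x,\cdot)\simeq k'(x',\cdot)\qquad\text{for $\nu$-a.e. }(x,x').
\]
\end{theorem*}

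The closest earlier results outside GLT theory concern graphs. Newman and Sohler \cite{NS} and Elek \cite{Elek} proved that two hyperfinite graphs of bounded degree and equal size are almost isomorphic if they have nearly the same statistics of neighbourhoods; see also \cite{Schramm}. Our tiling step is an instance of this principle. Their hypothesis involves all finite patterns, as do the traffic distributions of Male \cite{Male}. Mixed polynomials only see the operations of coherent algebras \cite{CP}, which in general do not determine the neighbourhoods in a graph. The main new step, Lemma \ref{rigid}, shows that they do when the model is a scalar Toeplitz matrix. The corresponding statement for block Toeplitz matrices is false, as we show in Section \ref{counter}.

\section{GLT and Hadamard Products}

This section collects the facts on GLT sequences that we take from the literature, and then shows how Hadamard products and entrywise functions act on bounded sequences.

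\subsection{GLT}

Rows and columns are indexed by the $d$-indices $i$ with $1\le i_l\le n_l$. The Fourier coefficients of $k(x,\cdot)$ are denoted by $\hat k_s(x)$, $s\in\Z^d$. We set $T_{\bn}(f)=[\hat f_{i-j}]_{i,j}$ and $D_{\bn}(a)=\operatorname{diag}_i a(i/\bn)$.

The sequences $\seq{B_{n,m}}$ converge \textit{a.c.s.} to $\seq{A_n}$ if there are $\ve_m\to0$ such that, for each $m$ and all large $n$, the matrix $A_n-B_{n,m}$ is the sum of a matrix of rank at most $\ve_mN$ and a matrix of norm at most $\ve_m$. The next properties can be found in \cite{GS,Equiv,BGS}.

\begin{theorem}\label{known}
Let $\seq{A_n}\GLT k$ and $\seq{B_n}\GLT h$.
\begin{enumerate}
\item $\seq{A_n}\sim_\sigma k$. If the $A_n$ are Hermitian, then $\seq{A_n}\sim_\lambda k$, and $\seq{g(A_n)}\GLT g(k)$ for each continuous $g:\C\to\C$.
\item Linear combinations, products and adjoints of $\seq{A_n}$ and $\seq{B_n}$ are GLT, and their symbols are given by the same operations on $k$ and $h$. If the $A_n$ are invertible and $k\ne0$ a.e., then $\seq{A_n^{-1}}\GLT1/k$.
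\item $\seq{D_{\bn}(a)}\GLT a(x)$ for continuous $a$, and $\seq{T_{\bn}(f)}\GLT f(\theta)$ for integrable $f$. A sequence is GLT with symbol $0$ if and only if it is zero-distributed.
\item If GLT sequences converge a.c.s.\ and their symbols converge in measure, then the limit sequence is GLT with the limit symbol.
\item Each measurable function on $\Omega$ is the symbol of a GLT sequence.
\end{enumerate}
\end{theorem}

A first consequence is that the normalization $\beta$ loses no information.

\begin{lemma}\label{beta}
$\seq{A_n}\GLT k$ if and only if $\seq{\beta(A_n)}\GLT\beta(k)$.
\end{lemma}
\begin{proof}
The direct implication follows from points 1 and 2 of Theorem \ref{known}. For the converse, the same points give
\[
\seq{I+A_n^*A_n}=\seq{(I-\beta(A_n)^*\beta(A_n))^{-1}}\GLT1+|k|^2,
\]
and we conclude from $A_n=\beta(A_n)(I+A_n^*A_n)^{1/2}$.
\end{proof}

\subsection{Bounded Pairs}

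For a matrix we set $\tau(A)=\frac1N\tr A$. For a symbol, $\tau(k)$ is its mean value and $\|k\|$ is the essential supremum of $|k|$. In both cases $|X|_2=\tau(X^*X)^{1/2}$, so that $|\tau(X)|\le|X|_2\le\|X\|$.

A \textit{bounded pair} is a couple $\ba=(\seq{A_n},k)$, with no relation assumed between its members, such that
\[
\|\ba\|:=\max\Big\{\sup_n\|A_n\|,\|k\|\Big\}<\infty.
\]
Testing with a function equal to $t^2$ on $[0,\|\ba\|]$, we see that for a bounded pair
\begin{equation}\label{sigma2}
\seq{A_n}\sim_\sigma k\implies|A_n|_2\to|k|_2.
\end{equation}
All operations act on the two members separately, and closures are taken among bounded pairs with respect to the seminorm
\[
|\ba|_2:=\limsup_{n\to\infty}|A_n|_2+|k|_2.
\]
Adjoint and transpose preserve $\|\ba\|$ and $|\ba|_2$. By Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$, both products of bounded pairs are bounded. Since entries and Fourier coefficients are bounded by the norm, we also have
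\begin{equation}\label{ineq}
\max\{|\ba\bb|_2,\ |\bb\ba|_2,\ |\ba\circ\bb|_2\}\le\|\ba\|\,|\bb|_2.
\end{equation}
A linear space of bounded pairs is \textit{stable} if it contains $(\seq I,1)$ and is closed under the two products, the adjoint and the transpose.

\begin{lemma}\label{closure}
The closure of a stable space is stable.
\end{lemma}
\begin{proof}
Only the products need an argument. Given $\ba,\bb$ in the closure and $\ve>0$, choose first $\ba'$ and then $\bb'$ in the space, with
\[
|\ba-\ba'|_2\|\bb\|\le\ve,\qquad\|\ba'\|\,|\bb-\bb'|_2\le\ve.
\]
By \eqref{ineq}, $|\ba\bb-\ba'\bb'|_2\le2\ve$ and $|\ba\circ\bb-\ba'\circ\bb'|_2\le2\ve$.
\end{proof}

\begin{lemma}\label{GLTstable}
The bounded pairs with $\seq{A_n}\GLT k$ form a stable space.
\end{lemma}
\begin{proof}
Consider the pairs $(\seq{E_n+Z_n},e)$, where $\seq{Z_n}$ is bounded, $|Z_n|_2\to0$, and
\[
e=\sum_sa_s(x)e^{\ii s\cdot\theta},\qquad E_n=\sum_sD_{\bn}(a_s)T_{\bn}(e^{\ii s\cdot\theta})=[a_{i-j}(i/\bn)]_{i,j}
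\]
are finite sums with continuous $a_s$. They form a stable space $\mathscr E$. Indeed, by \eqref{ineq} we can ignore $Z_n$. Products and adjoints are then covered by Theorem \ref{known} and \eqref{sigma2}. Hadamard products are computed exactly from the entries of $E_n$. The matrix $E_n^T$ differs from the matrix associated with $e^T$ on a bounded number of diagonals, by entries that tend to zero uniformly.

It remains to show that the closure of $\mathscr E$ is the space in the statement. If $|X|_2\le\ve$, at most $\ve N$ singular values of $X$ exceed $\sqrt\ve$. Hence convergence in $|\cdot|_2$ implies a.c.s.\ convergence, and all pairs in the closure are GLT by point 4 of Theorem \ref{known}. Conversely, for a bounded GLT pair, \eqref{sigma2} gives $|A_n-E_n|_2\to|k-e|_2$, and the functions $e$ are dense in $L^2(\Omega)$.
\end{proof}

\begin{definition}
The bounded pairs $\ba_j=(\seq{A_n^{(j)}},k_j)$, $j=1,\dots,m$, are \textit{matched} if for every mixed polynomial $q$
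\[
\lim_{n\to\infty}\tau(q(A_n^{(1)},\dots,A_n^{(m)}))=\tau(q(k_1,\dots,k_m)).
\]
In this case $\mathscr C$ denotes the closure of the space of all pairs $q(\ba_1,\dots,\ba_m)$.
\end{definition}

As $|\tau(X)|\le|X|_2$, each pair $(\seq{B_n},b)\in\mathscr C$ satisfies $\tau(B_n)\to\tau(b)$. The space $\mathscr C$ is stable by Lemma \ref{closure}, so each such pair is itself matched, and in particular
\begin{equation}\label{norm2}
|B_n|_2\to|b|_2.
\end{equation}

\subsection{Entrywise Functions}

Let $\|\ba\|\le1$, and let $\psi$ be a Borel function on the closed unit disc with $|\psi(z)|\le c|z|^2$. We define the pair $\psi[\ba]$ by
\[
\psi[A_n]=[\psi([A_n]_{ij})]_{i,j},\qquad\psi[k]=\sum_s\psi(\hat k_s(x))e^{\ii s\cdot\theta}.
\]
The rows and columns of $A_n$, and the sequences $(\hat k_s(x))_s$, have Euclidean norm at most $1$. After applying $\psi$ they have $\ell^1$ norm at most $c$, so
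\begin{equation}\label{entry}
\|\psi[\ba]\|\le c.
\end{equation}

\begin{lemma}\label{cont}
If $\psi$ is continuous and vanishes near $0$, there are mixed polynomials $q_l$ such that $\|\psi[\ba]-q_l(\ba)\|\to0$ for every pair with $\|\ba\|\le1$.
\end{lemma}
\begin{proof}
Approximate $\psi(z)/|z|^2$ uniformly on the disc by polynomials $p_l(z,\bar z)$. The entrywise conjugate of $X$ is $(X^*)^T$, so the entrywise action of $|z|^2p_l(z,\bar z)$ is a mixed polynomial $q_l$. Now apply \eqref{entry} to $\psi-|z|^2p_l$.
\end{proof}

For $0<\delta<1$, let $\psi_\delta(z)$ be obtained by rounding the real and imaginary parts of $z$ towards zero to integer multiples of $\delta$. It takes finitely many values on the disc, vanishes for $|z|<\delta$, and satisfies
\[
|\psi_\delta(z)|\le|z|,\qquad|z-\psi_\delta(z)|\le\min\{|z|,2\delta\}.
\]

\begin{lemma}\label{round}
Let $\ba=(\seq{A_n},k)\in\mathscr C$ with $\|\ba\|\le1$. For all $\delta$ outside a countable set, $\psi_\delta[\ba]\in\mathscr C$ and
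\[
\lim_{n\to\infty}|A_n-\psi_\delta[A_n]|_2=|k-\psi_\delta[k]|_2.
\]
The right-hand side tends to zero with $\delta$.
\end{lemma}
\begin{proof}
The function $\psi_\delta$ is locally constant outside the closed set $Y_\delta$ of numbers whose real or imaginary part is a nonzero multiple of $\delta$. The distributions of the real and imaginary parts of the $\hat k_s$ have countably many atoms in all. So, excluding countably many $\delta$, we have $\hat k_s(x)\notin Y_\delta$ for all $s$ and a.e.\ $x$.

For $0<\eta<\delta/2$, put $\chi_\eta(z)=\max\{0,1-\dist(z,Y_\delta)/\eta\}$. Both $\chi_\eta$ and $(1-\chi_\eta)\psi_\delta$ are continuous and vanish near $0$, so by Lemma \ref{cont} they map $\ba$ into $\mathscr C$. Using \eqref{norm2},
\[
\big|\psi_\delta[\ba]-((1-\chi_\eta)\psi_\delta)[\ba]\big|_2\le|\chi_\eta[\ba]|_2=2\Big(\sum_s\int\chi_\eta(\hat k_s(x))^2dx\Big)^{1/2}.
\]
Since $\chi_\eta(z)^2\le4|z|^2/\delta^2$, this tends to zero with $\eta$ by dominated convergence. Hence $\psi_\delta[\ba]\in\mathscr C$. The limit in the statement is \eqref{norm2} for $\ba-\psi_\delta[\ba]$, and the last claim follows from Parseval's identity and dominated convergence.
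\end{proof}

\section{Lattice Charts}

We now describe what it means for a matrix to coincide locally with a Toeplitz matrix, whatever the order of its indices. In this section a matrix $B$ may be infinite, provided each row and column has finitely many nonzero entries. Its \textit{graph} joins $i\ne j$ when $B_{ij}\ne0$ or $B_{ji}\ne0$, and $U_r(i)$ is the set of indices at distance at most $r$ from $i$.

Let $f(\theta)$ be a trigonometric polynomial. Its Laurent matrix $L(f)=[\hat f_{s-t}]_{s,t\in\Z^d}$ satisfies $q(L(f))=L(q(f))$ for every mixed polynomial $q$. We set
\[
S=S(f)=\{0\}\cup\{s:\hat f_s\ne0\text{ or }\hat f_{-s}\ne0\}.
\]
Let $S_R$ be the set of sums of $R$ elements of $S$, with $S_0=\{0\}$, and let $\Lambda=\Lambda(f)=\bigcup_RS_R$ be the group generated by $S$. Notice that $\#S_R=O(R^d)$.

\begin{definition}
An \textit{$f$-chart} of $B$ with centre $i$ and radius $R\ge1$ is an injective map $\phi$ from $S_R$ to the indices of $B$ such that $\phi(0)=i$ and
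\[
B_{\phi(s)\phi(t)}=\hat f_{s-t}\quad\forall s,t\in S_R,\qquad U_1(\phi(s))=\phi(s+S)\quad\forall s\in S_{R-1}.
\]
\end{definition}

By induction $U_r(i)=\phi(S_r)$ for $r\le R$. If $s\in S_r$ and $r<R$, then $\phi(s+\cdot)$ is a chart with centre $\phi(s)$ and radius $R-r$. If $\phi'$ is a $g$-chart with the same centre and radius as $\phi$, then the composition $(\phi')^{-1}\phi$ is an $f$-chart of $L(g)$ with centre $0$ and that radius.

\subsection{Walks and Colours}

Let $w_m(s)$ be the number of ways to write $s$ as an ordered sum of $2m$ elements of $S$. These numbers determine a Euclidean structure on $\Lambda$, by the computation used in the local central limit theorem.

\begin{lemma}\label{form}
The limit
\[
Q(s)=\lim_{m\to\infty}m\left(1-\frac{w_m(s)}{w_m(0)}\right),\qquad s\in\Lambda,
\]
exists and extends to a positive definite quadratic form on the real span of $\Lambda$.
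\end{lemma}
\begin{proof}
The case $\Lambda=\{0\}$ is trivial. Otherwise choose a basis to identify $\Lambda$ with $\Z^r$, and let $h(\xi)=\frac1{\#S}\sum_{s\in S}\cos(s\cdot\xi)$ on $[-\pi,\pi]^r$. Since $S$ generates $\Z^r$,
\[
h(\xi)=1-\tfrac12\xi^T\Sigma\xi+O(|\xi|^4)
\]
with $\Sigma$ positive definite. Since also $0\in S$, we have $|h(\xi)|<1$ for $\xi\ne0$. Thus $h(\xi)^2\le e^{-c|\xi|^2}$ for some $c>0$. Up to a factor independent of $s$, the number $w_m(s)$ equals $\int h(\xi)^{2m}\cos(s\cdot\xi)\,d\xi$. Substituting $\xi=\eta/\sqrt m$ and using dominated convergence, we get
\[
Q(s)=\frac{\int_{\R^r}\frac12(s\cdot\eta)^2e^{-\eta^T\Sigma\eta}\,d\eta}{\int_{\R^r}e^{-\eta^T\Sigma\eta}\,d\eta}=\frac14s^T\Sigma^{-1}s.\qedhere
\]
\end{proof}

The next construction is the classical one of Schur rings \cite{Wielandt}; for their theory over $\Z$ and $\Z^2$ see \cite{Bastian,CHW}. Let $\mathcal A$ be the space of all $q(f)$. Its elements are trigonometric polynomials with frequencies in $\Lambda$. For a finite set $C\subseteq\Lambda$, put $e_C=\sum_{s\in C}e^{\ii s\cdot\theta}$.

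If $g\in\mathcal A$ and $C=\{s:\hat g_s=z\}$ with $z\ne0$, then $e_C\in\mathcal A$, because we can apply to the coefficients of $g$ an interpolating polynomial without constant term. The family of finite sets $C$ with $e_C\in\mathcal A$ is closed under intersections, unions, differences and $C\mapsto-C$. It contains $\{0\}$ and $S$, and also $S_R$, which is the set of frequencies of $e_S^R$.

We call \textit{colours} the minimal nonempty sets of this family. They partition $\Lambda$, and we write $c(s)$ for the colour containing $s$. Each $S_R$ is a union of colours, $c(0)=\{0\}$, $c(-s)=-c(s)$, and the coefficients of every element of $\mathcal A$ are constant on colours. In particular, for colours $C,D$,
\[
e_Ce_D=\sum_Ep_{C,D}^Ee_E,\qquad p_{C,D}^E=\#\{a\in C:u-a\in D\}\quad\text{for any }u\in E.
\]

\begin{lemma}\label{anchor}
For each $R$ there is $v\in\Lambda$ such that the colours $c(v+s)$, $s\in S_R$, are all distinct.
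\end{lemma}
\begin{proof}
The numbers $w_m(s)$ are the coefficients of $e_S^{2m}\in\mathcal A$, so $Q$ is constant on colours. For $s\ne t$, the equation $Q(v+s)=Q(v+t)$ in the unknown $v$ defines a proper affine hyperplane in the span of $\Lambda$. Finitely many such hyperplanes cannot cover $\Lambda$.
\end{proof}

\subsection{Existence of Charts}

We can now detect a chart by a single diagonal entry. The idea is to fix an index $y$ that plays the role of the point $-v$, and to read the coordinates of the other indices from their colours relative to $y$.

\begin{lemma}\label{rigid}
For each trigonometric polynomial $f$ and each $R\ge1$ there is a mixed polynomial $\rho$ with $\rho(f)=0$ such that, for every matrix $B$, the diagonal of $\rho(B)$ is nonnegative and
\[
[\rho(B)]_{ii}=0\implies i\text{ is the centre of an $f$-chart of radius }R.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{anchor}, choose $v$ such that $s\mapsto c(v+s)$ is injective on $S_{3R}$. Take $K\ge3R$ with $v+S_{3R}\subseteq S_K$. For each colour $C$ fix a mixed polynomial $q_C$ with $q_C(f)=e_C$, where $q_{\{0\}}=I$, and put $B_C=q_C(B)$. Write $\hat f_C$ for the value of $\hat f$ on $C$, and consider the finitely many identities
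\begin{align}
&B_C\circ B_D=\delta_{CD}B_C,\qquad B_C^T=B_{-C} &&C,D\subseteq S_{2K},\label{I1}\\
&B_CB_D=\sum_{E\subseteq S_{2K}}p_{C,D}^EB_E &&C,D\subseteq S_K,\label{I2}\\
&B=\sum_{C\subseteq S}\hat f_CB_C,\qquad B^T=\sum_{C\subseteq S}\hat f_{-C}B_C.\label{I3}
\end{align}
They have the form $r_l(B)=0$, for mixed polynomials $r_l$ with $r_l(f)=0$. We define
\[
\rho=\sum_{C\subseteq S_K}\sum_lq_C\,\big(I\circ(r_lr_l^*)\big)\,q_C^*.
\]
Then $\rho(f)=0$ and
\[
[\rho(B)]_{ii}=\sum_{C\subseteq S_K}\sum_l\sum_{j,j'}|[B_C]_{ij}|^2\,|[r_l(B)]_{jj'}|^2\ge0.
\]

Suppose that this sum is zero. Then \eqref{I1}--\eqref{I3} hold on all the rows with index in
\[
J=\{j:[B_C]_{ij}\ne0\text{ for some }C\subseteq S_K\},
\]
and $i\in J$. Let $j\in J$ and let $j'$ be any index. By \eqref{I1}, the numbers $[B_C]_{jj'}=[B_{-C}]_{j'j}$, $C\subseteq S_{2K}$, belong to $\{0,1\}$, and at most one of them is $1$. If one of them is $1$, we denote the corresponding colour $C$ by $c(j,j')$. For $j,j'\in J$ and $C,D\subseteq S_K$, identity \eqref{I2} reads
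\begin{equation}\label{count}
\#\{z:[B_C]_{jz}=[B_D]_{zj'}=1\}=
\begin{cases}
p_{C,D}^{c(j,j')}&\text{if $c(j,j')$ is defined,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Taking $j'=j$ and $D=-C$, we get
\begin{equation}\label{degree}
\#\{z:c(j,z)=C\}=\#C\qquad\forall j\in J,\quad C\subseteq S_K.
\end{equation}
In particular we can fix $y\in J$ with $c(i,y)=c(v)$.

Let $s\in S_R$. By the choice of $v$, the only $a\in c(-s)$ with $v-a\in c(v+s)$ is $a=-s$. So \eqref{count}, applied to $(i,y)$, gives exactly one index $\phi(s)\in J$ with
\[
c(i,\phi(s))=c(-s),\qquad c(\phi(s),y)=c(v+s).
\]
The first condition gives $\phi(0)=i$, and the second shows that $\phi$ is injective.

Let now $s,t\in S_R$. We apply \eqref{count} to $(\phi(s),\phi(t))$ with $C=c(s)$ and $D=c(-t)$. The set on the left contains $i$, so $E=c(\phi(s),\phi(t))$ is defined and $E\subseteq S_{2R}$. Next we apply \eqref{count} to $(\phi(s),y)$ with $C=E$ and $D=c(v+t)$. The set on the left contains $\phi(t)$, so there is $a\in E$ with
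\[
c(v+s-a)=c(v+t).
\]
Since $s-a\in S_{3R}$, this forces $a=s-t$. Hence $E=c(s-t)$, and \eqref{I3} gives $B_{\phi(s)\phi(t)}=\hat f_{s-t}$.

For $s\in S_{R-1}$ it follows that $\phi(s+S)\subseteq U_1(\phi(s))$. By \eqref{I3} and \eqref{degree}, the set $U_1(\phi(s))$ has at most $\#S$ elements, so equality holds.
\end{proof}

\subsection{Equivalent Functions}

We turn to the relation $\simeq$ of the introduction. If $M\in\Z^{r\times d}$ has rank $r$, the map $\theta\mapsto M\theta$ is a surjective homomorphism of tori and preserves the normalized measures. On a bounded function $h$, the substitution $h\mapsto h(M\cdot)$ moves the coefficient $\hat h_s$ to the frequency $M^Ts$. So it preserves $\tau$ and commutes with mixed polynomials.

For a bounded function $f(\theta)$, let $\Lambda(f)$ be the group generated by $\{s:\hat f_s\ne0\}$. Choosing bases of these groups, we see that two bounded functions satisfy $f\simeq g$ if and only if there is a group isomorphism
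\begin{equation}\label{iso}
\Phi:\Lambda(f)\to\Lambda(g),\qquad\hat g_{\Phi(s)}=\hat f_s\quad\forall s\in\Lambda(f).
\end{equation}
For all measurable functions, $f\simeq g$ holds if and only if $\beta(f)\simeq\beta(g)$. In particular, $\simeq$ is an equivalence relation.

The next lemma rests on the known fact that isomorphisms between Cayley graphs of free abelian groups are affine (see \cite{MMV}). We include a proof based on the form $Q$.

\begin{lemma}\label{affine}
Let $f,g$ be trigonometric polynomials. Any sequence of $f$-charts of $L(g)$, with centre $0$ and diverging radii, has a subsequence that converges pointwise to an isomorphism as in \eqref{iso}.

Consequently, if $f\not\simeq g$, there is $R_0$ such that no index of any matrix is the centre of both an $f$-chart and a $g$-chart of radius $R_0$.
\end{lemma}
\begin{proof}
A chart of radius at least $R$ maps the finite set $S_R(f)$ bijectively onto $S_R(g)$. By a diagonal argument, a subsequence converges to a bijection $\Phi:\Lambda(f)\to\Lambda(g)$ with
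\[
\Phi(0)=0,\qquad\hat g_{\Phi(s)-\Phi(t)}=\hat f_{s-t}.
\]
Thus $s-t\in S(f)$ if and only if $\Phi(s)-\Phi(t)\in S(g)$. As $w_m(s-t)$ counts the walks from $t$ to $s$ with $2m$ steps in $S$, the forms of Lemma \ref{form} satisfy
\[
Q_g(\Phi(s)-\Phi(t))=Q_f(s-t).
\]
By polarization $\Phi$ preserves the inner products. Expanding the square then gives $Q_g(\Phi(s+t)-\Phi(s)-\Phi(t))=0$, so $\Phi$ is additive. The last claim follows by considering the compositions $(\phi')^{-1}\phi$.
\end{proof}

\begin{lemma}\label{equiv}
Two bounded periodic functions $f(\theta)$ and $g(\theta')$ satisfy $f\simeq g$ if and only if $\tau(q(f))=\tau(q(g))$ for every mixed polynomial $q$.
\end{lemma}
\begin{proof}
We have already seen that the condition is necessary. Assume that it holds. If $f,g$ are trigonometric polynomials and $\rho$ is as in Lemma \ref{rigid}, then
\[
[\rho(L(g))]_{00}=\tau(\rho(g))=\tau(\rho(f))=0.
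\]
So $L(g)$ has $f$-charts of every radius with centre $0$, and Lemma \ref{affine} applies.

In general, rescale so that $\|f\|,\|g\|\le1$. Let $\zeta_\ve(z)=z(1-\ve/|z|)$ for $|z|>\ve$, and $\zeta_\ve(z)=0$ otherwise. By Lemma \ref{cont}, the trigonometric polynomials $\zeta_\ve[f]$ and $\zeta_\ve[g]$ inherit the hypothesis, so they are related by an isomorphism $\Phi_\ve$ as in \eqref{iso}. The groups $\Lambda(f)$ and $\Lambda(g)$ are finitely generated, so there is $\ve_0$ such that $\Phi_\ve$ maps $\Lambda(f)$ onto $\Lambda(g)$ for all $\ve\le\ve_0$.

The function $\zeta_\ve$ is injective and nonzero on $|z|>\ve$. Hence $\hat g_{\Phi_\ve(s)}=\hat f_s$ whenever one of the two has modulus greater than $\ve$. In particular $\Phi_\ve$ maps the finite generating set $\{s:|\hat f_s|>\ve_0\}$ into the finite set $\{s:|\hat g_s|>\ve_0\}$. There are only finitely many such homomorphisms, so one of them occurs for arbitrarily small $\ve$, and it satisfies \eqref{iso}.
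\end{proof}

\section{Order of the Indices}

In \cite{Diag}, the given diagonal sequence and a GLT sequence with the same symbol are both sorted, and the results are compared. We follow the same plan, replacing the sorted diagonal with a direct sum of Toeplitz blocks.

\subsection{Sparse Sequences}

Let $f$ be a trigonometric polynomial and $u_1,\dots,u_r$ a basis of $\Lambda(f)$. A \textit{tile} is a set
\[
\cT=\Big\{\sum_jc_ju_j:c_j\in\{0,\dots,\ell-1\}\Big\},
\]
with $\cT=\{0\}$ if $r=0$. Its translates by $\ell\Lambda$ partition $\Lambda$. A point $s\in\cT$ is \textit{interior} if $s+S\subseteq\cT$, and the proportion of interior points tends to $1$ as $\ell\to\infty$.

For $R_0\ge1$, an \textit{$R_0$-copy} of $\cT$ in $B$ is an injective map $\gamma$ from $\cT$ to the indices of $B$ such that $B_{\gamma(s)\gamma(t)}=\hat f_{s-t}$ and each $\gamma(s)$ is the centre of an $f$-chart of radius $R_0$. If $s$ is interior, then $U_1(\gamma(s))$ has $\#S$ elements and contains $\gamma(s+S)$. So the row $\gamma(s)$ vanishes outside $\gamma(\cT)$.

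Disjoint copies are found by the usual ball growing argument \cite{Awerbuch}.

\begin{lemma}\label{pack}
Given $f$, $\cT$, $R_0$ and $\ve>0$, there is $R$ with the following property. If $B$ is a finite matrix and $V$ is the set of centres of its $f$-charts of radius $R$, then $B$ contains at least $\#V/((1+\ve)\#\cT)$ disjoint $R_0$-copies of $\cT$.
\end{lemma}
\begin{proof}
Take $t\ge1$ with $\cT-\cT\subseteq S_t$. By polynomial growth there is $l_0$ with $(1+\ve)^{l_0}>\#S_{2l_0t}$, and we set $R=2l_0t+R_0$. Starting from $W=V$, we repeat the following step until $W$ is empty.

Choose $i\in W$ with a chart $\phi$ of radius $R$, and let $W_l=W\cap U_{2lt}(i)$. Since $\#W_0=1$ and $\#W_{l_0}\le\#S_{2l_0t}$, there is $l<l_0$ with
\[
\#W_{l+1}\le(1+\ve)\#W_l.
\]
Select the translates of $\cT$ in the partition of $\Lambda$ that meet $\phi^{-1}(W_l)$. They lie in $S_{(2l+1)t}$, so their images are disjoint $R_0$-copies. These copies cover $W_l$ and lie in $U_{(2l+1)t}(i)$, and each is contained in $U_t(j)$ for some $j\in W$. Now remove $W_{l+1}$ from $W$.

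The remaining points of $W$ are at distance greater than $(2l+2)t$ from $i$, so the copies selected later do not meet $U_{(2l+1)t}(i)$. All the copies are therefore disjoint, and they cover at least $\#V/(1+\ve)$ indices.
\end{proof}

A pair $(\seq{B_n},b)$ is \textit{sparse} if there are a finite set $F\subseteq\C$ and a number $\Delta$ such that all the matrices $B_n$ and $L(b(x,\cdot))$, for a.e.\ $x$, have entries in $F$ and at most $\Delta$ nonzero entries in each row and column. Sparse pairs are bounded and form a stable space.

For a sparse pair, $b(x,\cdot)$ ranges over countably many trigonometric polynomials. We call \textit{values} of $b$ those attained on a set of positive measure, and for a value $f$ we put
\[
\mu_f=\mu\{x:b(x,\cdot)\simeq f\}.
\]

\begin{lemma}\label{manycharts}
If a sparse pair $(\seq{B_n},b)$ is matched, then for every value $f$ of $b$ and every $R$
\begin{equation}\label{many}
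\liminf_{n\to\infty}\frac{\#\{\text{centres of $f$-charts of $B_n$ of radius }R\}}N\ge\mu_f.
\end{equation}
\end{lemma}
\begin{proof}
Take $\rho$ from Lemma \ref{rigid}. The diagonal entries of the matrices $\rho(B_n)$ and the values of the function
\[
(1\circ\rho(b))(x)=\tau(\rho(b(x,\cdot)))
\]
lie in one finite set. Let $p$ be a polynomial with $p(0)=1$ that vanishes at the nonzero points of this set. The hypothesis, applied to the mixed polynomial $p(I\circ\rho)$, gives
\[
\lim_{n\to\infty}\frac{\#\{i:[\rho(B_n)]_{ii}=0\}}N=\mu\{x:\tau(\rho(b(x,\cdot)))=0\}.
\]
The right-hand side is at least $\mu_f$, by Lemma \ref{equiv} and $\rho(f)=0$. The indices counted on the left are centres of charts by Lemma \ref{rigid}.
\end{proof}

\begin{lemma}\label{sparse}
Let $(\seq{B_n},b)$ and $(\seq{B'_n},b)$ be sparse pairs that satisfy \eqref{many} for every value $f$ of $b$ and every $R$. Then
\[
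\lim_{n\to\infty}\min_P|PB_nP^T-B'_n|_2=0,
\]
where $P$ ranges over the permutation matrices.
\end{lemma}
\begin{proof}
Take $F$ and $\Delta$ valid for both pairs, and fix $0<\ve<1$. Choose pairwise inequivalent values $f_1,\dots,f_p$ of $b$ with $\sum_a\mu_{f_a}\ge1-\ve$. Let $R_0$ satisfy the conclusion of Lemma \ref{affine} for any two of them. For each $f_a$ choose a tile $\cT_a$ whose proportion of interior points is at least $1-\ve$, and set
\[
m_{a,n}=\left\lfloor\frac{(1-\ve)\mu_{f_a}N}{\#\cT_a}\right\rfloor.
\]
Let $M_n$ be the block diagonal matrix that contains, for each $a$, exactly $m_{a,n}$ blocks equal to the principal submatrix of $L(f_a)$ on $\cT_a$, padded with zeros to size $N$.

By \eqref{many}, Lemma \ref{pack} and $1-\ve<(1+\ve)^{-1}$, for large $n$ the matrix $B_n$ contains $m_{a,n}$ disjoint $R_0$-copies of $\cT_a$. Copies with different $a$ are disjoint by the choice of $R_0$. Listing the indices copy by copy, we obtain a permutation matrix $P_n$ such that $P_nB_nP_n^T$ and $M_n$ agree on all the rows that come from interior points.

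There are at least $(1-\ve)^3N-O(1)$ such rows. Every other row of the difference has squared Euclidean norm at most $4\Delta\max_{z\in F}|z|^2$. Therefore
\[
\limsup_{n\to\infty}|P_nB_nP_n^T-M_n|_2^2\le12\,\ve\Delta\max_{z\in F}|z|^2.
\]
The same holds for $B'_n$, with other permutations and the same $M_n$. Since $\ve$ is arbitrary, the triangle inequality concludes the proof.
\end{proof}

\subsection{Main Results}

We state the criterion for several sequences at once. We abbreviate $q(A_n^{(1)},\dots,A_n^{(m)})$ to $q(A_n)$ and $q(k_1,\dots,k_m)$ to $q(k)$.

\begin{theorem}\label{bounded}
For bounded pairs $(\seq{A_n^{(j)}},k_j)$, $j=1,\dots,m$, the following are equivalent.
\begin{enumerate}
\item There are permutation matrices $P_n$ with $\seq{P_nA_n^{(j)}P_n^T}\GLT k_j$ for all $j$.
\item $\seq{q(A_n)}\sim_\sigma q(k)$ for every mixed polynomial $q$.
\item $\seq{q(A_n)+q(A_n)^*}\sim_\lambda2\operatorname{Re}q(k)$ for every mixed polynomial $q$.
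\item $\tau(q(A_n))\to\tau(q(k))$ for every mixed polynomial $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\implies2,3)$ By Lemma \ref{GLTstable}, $\seq{P_nq(A_n)P_n^T}\GLT q(k)$, and we apply Theorem \ref{known}.

\medskip\noindent$2\implies4)$ This follows from \eqref{sigma2} and the identity $4\tau(X)=\sum_{c^4=1}c\,|X+cI|_2^2$.

\medskip\noindent$3\implies4)$ Apply the hypothesis to $q$ and $\ii q$, with a test function that equals the identity on a large interval.

\medskip\noindent$4\implies1)$ We rescale so that all the pairs have norm at most $1$. By Theorem \ref{known} there are sequences $\seq{G_n^{(j)}}\GLT k_j$. We may assume $\|G_n^{(j)}\|\le1$, since replacing $G$ with $Gg(G^*G)$, where $g(t)=\max\{1,|t|\}^{-1/2}$, does not change the symbol. By the implications already proved, the pairs $(\seq{G_n^{(j)}},k_j)$ are matched too.

Fix $\delta$ such that Lemma \ref{round} applies to all the pairs of both families, and let $F$ be the finite image of the unit disc under $\psi_\delta$. Choose $c_1,\dots,c_m\in\C$ so that $z\mapsto\sum_jc_jz_j$ is injective on $F^m$. There is then a constant $C$ with
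\begin{equation}\label{decode}
\max_j|z_j-z'_j|\le C\Big|\sum_jc_j(z_j-z'_j)\Big|\qquad\forall z,z'\in F^m.
\end{equation}
We set
\[
B_n=\sum_jc_j\psi_\delta[A_n^{(j)}],\qquad B'_n=\sum_jc_j\psi_\delta[G_n^{(j)}],\qquad b=\sum_jc_j\psi_\delta[k_j].
\]
A vector of Euclidean norm at most $1$ has at most $\delta^{-2}$ entries of modulus at least $\delta$, so $(\seq{B_n},b)$ and $(\seq{B'_n},b)$ are sparse. They belong to the spaces $\mathscr C$ of the two families, so they are matched. Lemmas \ref{manycharts} and \ref{sparse} give permutation matrices $P'_n$ with $|P'_nB_n(P'_n)^T-B'_n|_2\to0$. Applying \eqref{decode} to each entry, we get
\[
\big|P'_n\psi_\delta[A_n^{(j)}](P'_n)^T-\psi_\delta[G_n^{(j)}]\big|_2\to0\qquad\forall j.
\]
Together with Lemma \ref{round}, this yields
\[
\limsup_{n\to\infty}\ \min_P\sum_j|PA_n^{(j)}P^T-G_n^{(j)}|_2\le2\sum_j|k_j-\psi_\delta[k_j]|_2.
\]
The left-hand side does not depend on $\delta$, so it is zero. If $P_n$ attains the minimum, each sequence $\seq{P_nA_n^{(j)}P_n^T-G_n^{(j)}}$ is zero-distributed, and Theorem \ref{known} gives statement 1.
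\end{proof}

\begin{theorem}\label{main}
Let $\seq{A_n^{(j)}}$ be arbitrary matrix sequences and $k_j:\Omega\to\C$ measurable functions, $j=1,\dots,m$. There are permutation matrices $P_n$ with
\[
\seq{P_nA_n^{(j)}P_n^T}\GLT k_j\qquad\forall j
\]
if and only if the pairs $(\seq{\beta(A_n^{(j)})},\beta(k_j))$ satisfy one of the conditions 2, 3, 4 of Theorem \ref{bounded}.
\end{theorem}
\begin{proof}
These pairs have norm at most $1$, and $\beta(PAP^T)=P\beta(A)P^T$. So the claim follows from Lemma \ref{beta} and Theorem \ref{bounded}.
\end{proof}

To recover the theorem of \cite{Diag,Meas}, let $\seq{D_n}\sim_\lambda f(x)$ be diagonal. For each $q$ there is a bounded continuous function $F$ with $q(\beta(D_n))=F(D_n)$ and $q(\beta(f))=F(f)$. Vague convergence of probability measures to a probability measure extends to bounded continuous test functions, so condition 4 holds.

A block sequence is block GLT exactly when each of its scalar components is GLT, with the corresponding entry of the symbol \cite{Rect}. Applied to these components, Theorem \ref{main} also characterizes the sequences that become block GLT, with a given $s\times s$ symbol, under permutations of the form $P_n\otimes I_s$.

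We can now find all the symbols of a permuted GLT sequence. Let $\bn'$ be a sequence of $d'$-indices with diverging components and $n'_1\cdots n'_{d'}=N$.

\begin{theorem}\label{symbols}
Let $\seq{A_n}\GLT k$, and let $k':[0,1]^{d'}\times[-\pi,\pi]^{d'}\to\C$ be measurable. The following are equivalent.
\begin{enumerate}
\item There are permutation matrices $P_n$ such that $\seq{P_nA_nP_n^T}\GLT k'$ with respect to $\bn'$.
\item There is a probability measure $\nu$ on $[0,1]^d\times[0,1]^{d'}$, with Lebesgue marginals, such that $k(x,\cdot)\simeq k'(x',\cdot)$ for $\nu$-a.e.\ $(x,x')$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both statements are unchanged by $\beta$, so we may assume that $\|A_n\|\le1$ and that $k,k'$ are Borel functions bounded by $1$. By Theorem \ref{bounded}, statement 1 is equivalent to
\begin{equation}\label{traces}
\tau(q(k))=\tau(q(k'))\qquad\forall q.
\end{equation}

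\noindent$2\implies1)$ By Lemma \ref{equiv}, $\tau(q(k(x,\cdot)))=\tau(q(k'(x',\cdot)))$ for $\nu$-a.e.\ $(x,x')$. Integration gives \eqref{traces}.

\medskip\noindent$1\implies2)$ Let $q_1,q_2,\dots$ be the mixed polynomials formed without linear combinations. They span all the others. Consider the maps
\[
\Theta(x)=\big(\tau(q_l(k(x,\cdot)))\big)_l,\qquad\Theta'(x')=\big(\tau(q_l(k'(x',\cdot)))\big)_l,
\]
with values in a countable product of closed unit discs. The coordinates of $\Theta$ are the symbols $1\circ q_l(k)$, and their conjugates are $1\circ q_l(k)^*$. So \eqref{traces} implies that $\Theta$ and $\Theta'$ have the same joint moments. By the Stone--Weierstrass theorem they have the same distribution $\omega$.

Disintegrate the two Lebesgue measures with respect to $\Theta$ and $\Theta'$, as $\int\mu_z\,d\omega(z)$ and $\int\mu'_z\,d\omega(z)$, and put $\nu=\int\mu_z\otimes\mu'_z\,d\omega(z)$. This measure has the required marginals and $\Theta(x)=\Theta'(x')$ holds $\nu$-a.e., so Lemma \ref{equiv} gives statement 2.
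\end{proof}

For example, the one-level symbols obtained by permuting $\seq{T_n(2-2\cos\theta)}$ are exactly the functions $2-2\cos(a(x)\theta)$, where $a$ is measurable with positive integer values. Also, $\simeq$ preserves the rank of $\Lambda(f)$. Hence no numbering of the unknowns turns the five-point Laplacian $\seq{T_{\bn}(4-2\cos\theta_1-2\cos\theta_2)}$ into a one-level scalar GLT sequence.

\subsection{Banded Toeplitz Symbols}

To reduce the number of conditions, we continue charts of a fixed radius along paths. The argument is the one used for the local-to-global rigidity of Cayley graphs in \cite{BE,ST}.

\begin{lemma}\label{develop}
For each trigonometric polynomial $f$ there is $R$ with the following property. For every $m\ge1$ there is $m'$ such that, if all the indices in $U_{m'}(i)$ are centres of $f$-charts of $B$ of radius $R$, then there is a map $\varphi$ from $S_m$ to the indices of $B$, with $\varphi(0)=i$, such that $\varphi(s+\cdot)|_S$ is an $f$-chart of radius $1$ for each $s\in S_{m-1}$.
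\end{lemma}
\begin{proof}
The group $\Lambda$ is finitely presented. So there is $\ell\ge2$ such that any two strings of elements of $S$ with the same sum are connected by insertions and deletions of zero-sum strings of length at most $\ell$.

Let $\Gamma$ be the group of automorphisms of $\Lambda$ that preserve $\hat f$. By Lemma \ref{affine} there is $R_1>\ell$ such that each $f$-chart of $L(f)$ with centre $0$ and radius $R_1$ agrees on $S_{\ell+1}$ with an element of $\Gamma$. Thus any two charts of $B$ with radius $R_1$ and the same centre differ on $S_{\ell+1}$ by an element of $\Gamma$. We set $R=R_1+\ell$, and call \textit{frame} the restriction to $S$ of a chart of radius $R_1$. Two facts follow.
\begin{itemize}
\item Charts of radius $R_1$ with the same frame agree on $S_{\ell+1}$, because $S$ generates $\Lambda$.
\item If $j$ is the centre of a chart of radius $R$, each frame at $j$ extends to a chart $\phi$ of radius $R$, obtained by composing the given chart with an element of $\Gamma$.
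\end{itemize}
In the second situation we can \textit{move} the frame by $s\in S$, replacing it with the frame $\phi(s+\cdot)|_S$. By the first fact, the result does not depend on the extension. By the same fact and induction, successive moves along a string of length at most $\ell$ and sum $u$ lead to $\phi(u+\cdot)|_S$. So zero-sum strings of length at most $\ell$ leave the frame unchanged.

For any two strings of length at most $m$ with the same sum, fix a chain of insertions and deletions connecting them. Let $m'\ge m$ bound the lengths of all the strings that occur. Starting from a fixed frame at $i$, all moves along these strings stay in $U_{m'}(i)$ and are defined. Hence the frame reached along a string of length at most $m$ depends only on its sum $s$, and we let $\varphi(s)$ be its centre. For $s\in S_{m-1}$, this frame is $\varphi(s+\cdot)|_S$.
\end{proof}

The map $\varphi$ need not be injective. One more singular value symbol forces it to be injective for most indices $i$.

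\begin{theorem}\label{two}
For each trigonometric polynomial $f(\theta)$ there are mixed polynomials $q_0,q_1$ such that, for every sequence with $\sup_n\|A_n\|<\infty$, the following are equivalent.
\begin{enumerate}
\item There are permutation matrices $P_n$ with $\seq{P_nA_nP_n^T}\GLT f(\theta)$.
\item $\seq{q_0(A_n)}\sim_\sigma0$ and $\seq{q_1(A_n)}\sim_\sigma q_1(f)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be the set of Fourier coefficients of $f$, which contains $0$, and put $p(z)=\prod_{c\in F}(z-c)$. Since $p(0)=0$, its entrywise action $p[X]$ is a mixed polynomial. Take $R$ from Lemma \ref{develop} and the corresponding $\rho$ from Lemma \ref{rigid}. Let $Y$ be the entrywise action of a polynomial that is $0$ at $0$ and $1$ on the rest of $F$. We set
\[
q_0=p[X]^*p[X]+\rho,\qquad q_1=I+Y+Y^T-Y\circ Y^T-I\circ Y.
\]
If $B$ has entries in $F$, then $q_1(B)$ is the identity plus the adjacency matrix of the graph of $B$. Moreover $q_0(f)=0$ and $q_1(f)=e_S$.

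\medskip\noindent$1\implies2)$ This is contained in Theorem \ref{bounded}.

\medskip\noindent$2\implies1)$ By \eqref{sigma2}, $\tau(q_0(A_n))\to0$. Both summands of $q_0$ have nonnegative trace, so
\[
|p[A_n]|_2\to0,\qquad\tau(\rho(A_n))\to0.
\]
Let $B_n$ be obtained by moving each entry of $A_n$ to a nearest point of $F$. Small entries become $0$, so $(\seq{B_n},f)$ is sparse. Since $|p(z)|\ge c\dist(z,F)$ for some $c>0$, we have $|A_n-B_n|_2\to0$. By \eqref{ineq}, $|q(A_n)-q(B_n)|_2\to0$ for every $q$.

In particular $\tau(\rho(B_n))\to0$. The diagonal entries of $\rho(B_n)$ are nonnegative and lie in a fixed finite set, so all but $o(N)$ indices are centres of charts of radius $R$. Fix $m\ge2$. The graphs of the $B_n$ have bounded degree, so Lemma \ref{develop} gives a map $\varphi_i$ on $S_m$ for all but $o(N)$ indices $i$.

Put $H_n=q_1(B_n)$, and let $\alpha(s)\ge1$ be the number of strings of $m$ elements of $S$ with sum $s\in S_m$. Through $\varphi_i$, these strings correspond bijectively to the walks from $i$ counted by $H_n^m$. Hence
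\[
[H_n^{2m}]_{ii}=\sum_j\Big(\sum_{\varphi_i(s)=j}\alpha(s)\Big)^2\ge\sum_{s\in S_m}\alpha(s)^2=\tau(e_S^{2m}),
\]
and the two sides differ by at least $1$ if $\varphi_i$ is not injective. On the other hand, all diagonal entries of $H_n^{2m}$ are nonnegative, and the second hypothesis gives
\[
\lim_{n\to\infty}\tau(H_n^{2m})=\lim_{n\to\infty}\tau\big((q_1(A_n)^*q_1(A_n))^m\big)=\tau(e_S^{2m}).
\]
So $\varphi_i$ is injective for all but $o(N)$ indices, and then its restriction to $S_{m-1}$ is a chart.

As $m$ is arbitrary, $(\seq{B_n},f)$ satisfies \eqref{many} for all radii. So does $(\seq{T_{\bn}(f)},f)$, by Theorem \ref{bounded} and Lemma \ref{manycharts}. Lemma \ref{sparse} now gives permutation matrices with $|P_nA_nP_n^T-T_{\bn}(f)|_2\to0$, and statement 1 follows.
\end{proof}

\subsection{Counterexamples}\label{counter}

Three examples explain the form of the criterion.

\medskip\noindent\textit{The normalization is needed.} The matrices $A_n$ with all entries equal to $1$ have rank one, so $\seq{A_n}\GLT0$. However, $I\circ A_n=I$ is not zero-distributed. Thus $\beta$ cannot be omitted for unbounded sequences.

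\medskip\noindent\textit{Eigenvalues and entries are not enough.} The sets
\[
\mathcal U=\{0,1,4,10,12,17\},\qquad\mathcal V=\{0,1,8,11,13,17\},
\]
found by Bloom \cite{Bloom}, have the same positive differences $1,\dots,13,16,17$, each occurring once. Hence $|e_{\mathcal U}|=|e_{\mathcal V}|$, and the two-level symbols
\[
f=2\operatorname{Re}\big(e^{\ii\theta_2}e_{\mathcal U}(\theta_1)\big),\qquad g=2\operatorname{Re}\big(e^{\ii\theta_2}e_{\mathcal V}(\theta_1)\big)
\]
have the same distribution. So $\seq{T_{\bn}(f)}\sim_\lambda g$. Moreover, $T_{\bn}(f)$ and $T_{\bn}(g)$ are both symmetric $0$--$1$ matrices with zero diagonal and twelve ones in all but $o(N)$ rows.

An isomorphism \eqref{iso} would map the six collinear frequencies $\mathcal U\times\{1\}$ onto six collinear frequencies of $g$, that is, onto $\mathcal V\times\{1\}$ or its opposite. Then $\mathcal V$ would be an affine image of $\mathcal U$, hence equal to $\mathcal U$ or $17-\mathcal U$, which is false. By Theorem \ref{symbols}, no permutation gives $\seq{T_{\bn}(f)}$ the GLT symbol $g$.

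\medskip\noindent\textit{Block symbols behave differently.} Let $X$ be the adjacency matrix of the Shrikhande graph and $Y$ that of the $4\times4$ rook's graph \cite{Shrikhande}. Both are strongly regular with parameters $(16,6,2,2)$, and only the second contains a clique of size $4$. For every $q$, the matrices $q(X)$ and $q(Y)$ are the same linear combination of the identity, the all-ones matrix and the adjacency matrix, so they are unitarily similar. Thus no condition in Theorem \ref{bounded} distinguishes $\seq{I_n\otimes X}$ from $\seq{I_n\otimes Y}$, which is block GLT with constant symbol $Y$.

Nevertheless, for every permutation matrix $P$ of size $16n$, the difference $P(I_n\otimes X)P^T-I_n\otimes Y$ has an entry of modulus $1$ in each diagonal block. These differences are bounded in norm and have $|\cdot|_2\ge1/4$, so they cannot form a zero-distributed sequence. Hence $\seq{I_n\otimes X}$ cannot be permuted into a block GLT sequence with symbol $Y$.

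\begin{thebibliography}{99}

\bibitem{Awerbuch} B. Awerbuch. Complexity of network synchronization. \textit{J. ACM} 32 (1985), 804--823.

\bibitem{Diag} G. Barbarino. Diagonal matrix sequences and their spectral symbols. arXiv:1710.00810, 2017.

\bibitem{Equiv} G. Barbarino. Equivalence between GLT sequences and measurable functions. \textit{Linear Algebra Appl.} 529 (2017), 397--412.

\bibitem{Meas} G. Barbarino. Spectral measures. In \textit{Structured Matrices in Numerical Linear Algebra}, Springer INdAM Series 30, 2019.

\bibitem{Unif} G. Barbarino, S.-E. Ekstr\"om, C. Garoni, D. Meadon, S. Serra-Capizzano and P. Vassalos. From asymptotic distribution and vague convergence to uniform convergence, with numerical applications. arXiv:2309.03662.

\bibitem{Normal} G. Barbarino and C. Garoni. Normal form for GLT sequences, functions of normal GLT sequences, and spectral distribution of perturbed normal matrices. arXiv:1805.08708.

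\bibitem{Rect} G. Barbarino, C. Garoni, M. Mazza and S. Serra-Capizzano. Rectangular GLT sequences. \textit{Electron. Trans. Numer. Anal.} 55 (2022).

\bibitem{BGS} G. Barbarino, C. Garoni and S. Serra-Capizzano. Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case. \textit{Electron. Trans. Numer. Anal.} 53 (2020), 113--216.

\bibitem{Bastian} N. Bastian, J. Brewer, S. Humphries, A. Misseldine and C. Thompson. On Schur rings over infinite groups. \textit{Algebr. Represent. Theory} 23 (2020), 493--511.

\bibitem{BE} I. Benjamini and D. Ellis. On the structure of graphs which are locally indistinguishable from a lattice. \textit{Forum Math. Sigma} 4 (2016).

\bibitem{Bloom} G. S. Bloom. A counterexample to a theorem of S. Piccard. \textit{J. Combin. Theory Ser. A} 22 (1977), 378--379.

\bibitem{CHW} G. Chen, J. He and Z. Wu. Schur rings over free abelian group of rank two. arXiv:2402.00383.

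\bibitem{CP} G. Chen and I. Ponomarenko. \textit{Coherent Configurations}. Central China Normal University Press, 2019.

\bibitem{Elek} G. Elek. Finite graphs and amenability. \textit{J. Funct. Anal.} 263 (2012), 2593--2614.

\bibitem{GS} C. Garoni and S. Serra-Capizzano. \textit{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vols.\ I and II. Springer, 2017 and 2018.

\bibitem{Male} C. Male. Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. \textit{Mem. Amer. Math. Soc.} 267 (2020).

\bibitem{MMV} D. W. Morris, J. Morris and G. Verret. Isomorphisms of Cayley graphs on nilpotent groups. \textit{New York J. Math.} 22 (2016), 453--467.

\bibitem{NS} I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. \textit{SIAM J. Comput.} 42 (2013), 1095--1112.

\bibitem{ST} M. de la Salle and R. Tessera. Characterizing a vertex-transitive graph by a large ball. \textit{J. Topol.} 12 (2019), 705--743.

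\bibitem{Schramm} O. Schramm. Hyperfinite graph limits. \textit{Electron. Res. Announc. Math. Sci.} 15 (2008), 17--23.

\bibitem{Serra} S. Serra-Capizzano. Generalized locally Toeplitz sequences: spectral analysis and applications to discretized partial differential equations. \textit{Linear Algebra Appl.} 366 (2003), 371--402.

\bibitem{Shrikhande} S. S. Shrikhande. The uniqueness of the $L_2$ association scheme. \textit{Ann. Math. Statist.} 30 (1959), 781--798.

\bibitem{Tilli} P. Tilli. Locally Toeplitz sequences: spectral properties and applications. \textit{Linear Algebra Appl.} 278 (1998), 91--120.

\bibitem{Wielandt} H. Wielandt. \textit{Finite Permutation Groups}. Academic Press, 1964.

\end{thebibliography}

\end{document}
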